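# Reversing Concept Drift under Hidden Confounding – The Stream Determines Every Minimal Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal explanation of concept drift names features whose control undoes the drift. Existing guarantees assume that every variable of the system is observed. We ask which features must be controlled when arbitrary variables are hidden, and whether the data stream reveals them. In this setting, the origin of the drift need not be identifiable, and controlling it need not suffice. Nevertheless, we prove that under positivity and faithfulness the stream determines all minimal sets whose feedback control reverses the drift, together with a correct controller for each. They are the minimal sets of drifting conditionals over all orders of the features, including orders that contradict the causal structure. For generic discrete models with large hidden state spaces, adaptive controllers cannot use fewer features. A smallest set, of fixed size $k\ge2$ among $d$ features, is found by repeated feature selection with $\Theta(d^{k-1})$ independence tests in expectation, which is optimal. Its size is NP-hard to approximate within $2^{\log^{1-\varepsilon}d}$, even if the graph is known and only one mechanism drifts.

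**Keywords:** Concept Drift · Causal Explanations · Hidden Confounding · Identifiability · Feature Relevance

## 1 Introduction

An operator who monitors a production line or a water network has to decide what to do when its data distribution changes. Komnick et al. [12] turn this need into a definition: a drift is explained by an intervention that reverses it. If all variables are observed and the intervention may react to other features, their answer is to control the children of time in the causal graph. Locating a drift and repairing it are then the same task.

Real systems also contain unmeasured variables, and these separate the two tasks. Overriding a feature disconnects it from its hidden causes, which the operator cannot read. The lost dependence is itself a change of the distribution, and correcting it may require further interventions. One might expect that choosing these interventions requires knowledge of the confounding.

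Our main result is that it does not. Order the features, and record which of them still depend on time given their predecessors. If no other order gives a proper subset of this set, then drawing the recorded features from their old conditionals reverses the drift. This holds in every positive, faithful causal model that could have generated the stream, and every minimal repair set arises in this way.

The paper proceeds as follows. Section 2 recalls concept drift, Section 3 discusses earlier work, and Section 4 introduces causal models with hidden variables. Section 5 contains the characterization and an algorithm. Section 6 determines the cost of finding a smallest repair, and Section 7 concludes. All proofs are in Appendix A.

## Notation

The set of observed features is $\mathcal F$, with $d=|\mathcal F|$. A data point is $X=(X_f)_{f\in\mathcal F}$, and $X_S$ is its restriction to $S\subseteq\mathcal F$. We omit braces around single features in set operations. For a linear order $\sigma$ of $\mathcal F$, the set of predecessors of $f$ is $\sigma_{<f}$. *Minimal* refers to inclusion and *smallest* to cardinality. Identities between densities hold almost everywhere.

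## 2 Concept Drift

Following [7], a stream is described by a random time $T\sim P_T$ and a Markov kernel $\mathcal D_t$, the law of $X$ given $T=t$. The joint law of $(X,T)$ is the *holistic distribution*. There is drift if $X$ and $T$ are dependent.

Every order $\sigma$ gives a chain-rule factorization $\mathcal D_t(x)=\prod_f\mathcal D_t(x_f\mid x_{\sigma_{<f}})$. We keep track of the factors that change with time.

**Definition 1 (Drifting conditionals).** For an order $\sigma$ of $\mathcal F$, let
$$\Delta(\sigma)=\{f\in\mathcal F: X_f\not\perp T\mid X_{\sigma_{<f}}\}.$$
We call $\sigma$ a *minimal order* if no order $\sigma'$ satisfies $\Delta(\sigma')\subsetneq\Delta(\sigma)$.

This definition depends only on the holistic distribution.

## 3 Related Work

Model-based drift explanations analyse a model that predicts $T$ from $X$ [8]. Komnick et al. [12] give them a causal form for fully observed systems. Without feedback, the children of time and their ancestors form a drift-reversing set [12, Theorem 2]. With feedback, the children form the smallest such set [12, Theorem 3]. They propose the relation to feature relevance as a topic for further study, which we address in Theorem 3.

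Under hidden confounding, the literature concentrates on locating changed mechanisms. Jaber et al. [9] characterize the equivalence class that can be learned from unknown soft interventions. Varici et al. [21] estimate the *effective intervention targets*, the features that no conditioning set separates from the environment. Rahman et al. [19] use further distributional constraints to narrow down the possible root-cause sets for a given graph, and Nanavati et al. [15] detect confounding from dependent shifts. The mechanisms in these works may depend on hidden parents, so they need not be available to an operator. We show that the effective targets are exactly the intersection of all repair sets, and that they can be far from sufficient.

Minimizing the number of changed conditionals is the principle of minimal changes of Ghassami et al. [6], developed nonparametrically by Perry et al. [18]. Its justification there assumes no hidden confounding within an environment, and its aim is to learn the graph. Theorem 1 gives the principle an exact interventional meaning under arbitrary confounding. For two features, its identification formula is the one behind Cooper's LCD rule [2].

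Other work on control and identification starts from different information. Zhang et al. [22] match a target mean by experimenting on an unconfounded system. Plan evaluation [17] and sequential causal imitation [13] allow confounding, but take the graph and the controlled variables as given. Identification from an equivalence class [10] also concerns a given intervention set. To our knowledge, the minimal sets that restore a confounded joint distribution have not been characterized or shown to be identifiable.

## 4 Computational Causality with Hidden Variables

A *model* is a causal Bayes network [16] on a directed acyclic graph $G$. Its nodes are the features $\mathcal F$, finitely many hidden nodes $\mathcal H$, and the parentless time node $T$. The hidden nodes may have any parents, so the drift may originate in them.

State spaces are standard Borel. Each node $v\ne T$ has a strictly positive conditional density $p_v(x_v\mid x_{\mathrm{pa}(v)})$ with respect to a $\sigma$-finite measure. The intervention $\mathrm{do}(x_F)$ removes the factors $p_f$, $f\in F$, and fixes $x_F$. In examples, $v\leftrightarrow w$ denotes a hidden root with children $v$ and $w$.

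Let $\mathrm{an}(S)$ consist of $S$, its ancestors, and $T$. For $f\notin S$, let $G(f\mid S)$ be the subgraph on $\mathrm{an}(S\cup f)$ with all edges leaving $S$ deleted. Connectivity in this graph ignores edge directions. We use the following form of $d$-separation [3, Theorem 4.1]: $S$ $d$-separates $f$ from $T$ if and only if $f$ and $T$ are disconnected in $G(f\mid S)$.

**Definition 2 (Time-faithfulness).** A model is *time-faithful* if for all $f\in\mathcal F$ and $S\subseteq\mathcal F\setminus f$,
$$X_f\not\perp T\mid X_S\quad\Longleftrightarrow\quad f\text{ and }T\text{ are connected in }G(f\mid S).\tag{1}$$

The implication from left to right holds in every Bayes network. The converse is part of the usual faithfulness assumption. For finite state spaces with at least two states per node, almost all probability tables are faithful [14].

An order of $\mathcal F$ is *causal* if each feature comes after all other features that are its ancestors.

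## 5 Reversing Drift under Hidden Confounding

We first define the admissible interventions and show what goes wrong when variables are hidden. We then characterize the minimal repairs and derive a procedure that finds them.

### 5.1 Controllers

The conditional interventions of [12] may depend on other variables. We require these variables to be observed.

**Definition 3 (Reversing set).** A *controller* on $F\subseteq\mathcal F$ assigns to each $f\in F$ a sensor set $S_f\subseteq\mathcal F\setminus f$ and a Markov kernel $\pi_f(\cdot\mid x_{S_f},t)$, where $t$ is the target time. The graph obtained by replacing the parents of each $f\in F$ by $S_f$ must be acyclic.

The controller *reverses the drift* if, for $P_T^2$-almost every $(s,t)$, replacing the mechanisms of $F$ by these kernels at current time $s$ gives $X\sim\mathcal D_t$. If such a controller exists, $F$ is a *reversing set*.

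The drift-reversing interventions of [12, Definition 5] are the case without feedback, in which $S_f\subseteq F$ for all $f$.

Every order $\sigma$ suggests a *plug-in rule*:
$$F=\Delta(\sigma),\qquad S_f=\sigma_{<f},\qquad \pi_f(x_f\mid x_{S_f},t)=\mathcal D_t(x_f\mid x_{\sigma_{<f}}).$$
The rule can be computed from the holistic distribution. Whether it can be implemented, and whether it works, are causal questions.

### 5.2 First Analysis and Obstacles

*Controlling the origin of the drift is not enough.* Consider a timed sprinkler $c$ that wets a road $b$, and let $a$ be the moisture of a nearby lawn. The unmeasured water pressure affects $c$ and $a$, and unmeasured rain affects $a$ and $b$:
$$T\to c\to b,\qquad c\leftrightarrow a\leftrightarrow b.$$
A controller for $c$ can read $a$ and restore their joint law. However, given $a$, the original sprinkler carried information about the rain, and the controller does not have it. By Theorem 1 below, the minimal reversing sets are $\{c,a\}$ and $\{c,b\}$.

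With $m$ copies of the pair $(a,b)$ attached to the same $c$, there are $2^m$ minimal reversing sets, each of size $m+1$. The only effective target is still $c$.

*The existing explanations are not identifiable.* Every stream generated by $T\to c\to y$ with $c\leftrightarrow y$ is also generated by $T\to c\to y$ with $T\to y$. Hence the stream does not determine the children of time. Repairs without feedback are unidentifiable even without hidden nodes. The graphs $T\to c\leftarrow p\to q$ and $T\to c\leftarrow p\leftarrow q$ generate the same streams, but in faithful models $\{c,p\}$ reverses the drift without feedback only in the first.

*The plug-in rule can fail.* In a faithful model on $T\to c\to y\leftarrow p$, the order $(y,c,p)$ has $\Delta=\{y,c\}$. Its plug-in rule makes $y$ independent of $p$, and so does not restore $\mathcal D_t$.

### 5.3 Minimal Orders Give Correct Repairs

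The order in the last example is not minimal, since $(c,p,y)$ has $\Delta=\{c\}$. Minimality rules out every failure of the plug-in rule.

**Theorem 1.** *In every time-faithful model, the following hold.*

1. *A set $F$ is a minimal reversing set if and only if $F=\Delta(\sigma)$ for a minimal order $\sigma$.*
2. *If $\sigma$ is minimal or causal, its plug-in rule is a controller and reverses the drift. With $F=\Delta(\sigma)$ and $R=\mathcal F\setminus F$,*
$$p(x_R\mid\mathrm{do}(x_F),T=s)=\prod_{r\in R}p(x_r\mid x_{\sigma_{<r}}).\tag{2}$$
3. *For every order $\sigma$ there is a causal order $\tau$ with $\Delta(\tau)\subseteq\Delta(\sigma)$.*

Part 2 applies to every minimal order. This matters because the stream need not tell us which minimal orders are causal.

The idea of the proof is that minimality ties each controlled feature to time by a path that conditioning cannot block. If an uncontrolled feature reacted differently to setting the controlled features than to observing them, it would be connected to such a path. Its conditional would then drift as well.

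**Corollary 1.** *For time-faithful models:*

1. *Models with the same holistic distribution have the same minimal reversing sets. On each such set, one controller reverses the drift in all of these models.*
2. *A feature $f$ lies in every reversing set if and only if $X_f\not\perp T\mid X_S$ for every $S\subseteq\mathcal F\setminus f$.*
3. *If there are no hidden nodes, the children of $T$ form the unique minimal reversing set.*

Part 2 describes the effective targets of [21], and part 3 recovers the answer of [12].

Definition 3 fixes the sensors in advance and asks for all target times. We next check that these choices do not inflate the repair sets.

Say that $f\in F$ *influences* $r\notin F$ if some directed path from $f$ to $r$ contains no other node of $F$. An *adaptive controller* on $F$ is a procedure with private randomness that sets each $f\in F$ exactly once. Between these actions, it may read any feature $r\notin F$ once all features that influence $r$ have been set. Each choice, including which feature to handle next, may depend on the entire history.

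**Theorem 2.** *Fix $G$ and finite state spaces, with at least two states for $T$ and each feature, and at least $2^d$ states for each hidden node. For Lebesgue-almost all probability tables, the following holds for every $F\subseteq\mathcal F$. If, for a single pair $s\ne t$, an adaptive controller on $F$ produces $\mathcal D_t$ at time $s$, then $F$ contains a reversing set. The controller may depend on $s$, $t$, and the whole model.*

In these models, neither adaptivity nor full knowledge of the hidden structure saves a single feature.

### 5.4 Repairs from Feature Relevance

Minimal orders can be found by feature selection. For $S\subseteq\mathcal F$, let
$$\mathrm{rel}(S)=\{f\in S:X_f\not\perp T\mid X_{S\setminus f}\}.$$
These are the strongly relevant features [11] for predicting time from $X_S$.

**Definition 4 (Elimination sequence).** A sequence $f_1,\dots,f_m$ is an *elimination sequence* if the sets
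$$B_0=\mathrm{rel}(\mathcal F),\qquad B_i=\mathrm{rel}(B_{i-1}\setminus f_i)$$
satisfy $f_i\in B_{i-1}$ for all $i$ and $B_m=\emptyset$.

That is, we drop a relevant feature and repeat the selection, until no drift is visible.

**Theorem 3.** *In a time-faithful model, the minimal reversing sets are the minimal sets among the sets $\{f_1,\dots,f_m\}$ given by elimination sequences. For any sequence giving such a set, drawing $f_m,\dots,f_1$ in this order from*
$$\mathcal D_t(x_{f_i}\mid x_{B_{i-1}\setminus f_i})$$
*reverses the drift.*

The dropped features are the ones to control, and the selected features provide their sensors. Algorithm 1 searches for a shortest sequence. It therefore returns a smallest reversing set without constructing a causal graph.

**Algorithm 1** (Smallest drift repair).

1. Set $\mathcal L\gets\{(\mathrm{rel}(\mathcal F),\emptyset)\}$.
2. While no $(B,C)\in\mathcal L$ has $B=\emptyset$, set
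$$\mathcal L\gets\big\{\big(\mathrm{rel}(B\setminus f),\ C\cup\{(f,B\setminus f)\}\big):(B,C)\in\mathcal L,\ f\in B\big\}.$$
3. Return some $C$ with $(\emptyset,C)\in\mathcal L$. It lists the controlled features and their sensors.

## 6 The Cost of a Smallest Repair

We first count exact conditional independence tests. A test may involve any three disjoint subsets of $\mathcal F\cup\{T\}$. Let $k$ be the size of a smallest reversing set. Adding a random screening step to Algorithm 1 makes it optimal for every fixed $k\ge2$.

**Theorem 4.**

1. *There is a randomized algorithm that, on every time-faithful model and without knowing $k$, returns a smallest reversing set and a minimal order for it. It is always correct and uses $O(d+d^{k-1})$ tests in expectation, with an absolute constant.*
2. *Let $k\ge2$ and $d\ge2k$. Consider faithful models with these parameters in which $T$ has exactly one child, a feature. An algorithm that finds a smallest reversing set with probability at least $2/3$ on each of them uses, on one of them, an expected number of tests of at least*
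$$\frac13\left\lfloor\frac13\binom{d-k-1}{k-1}\right\rfloor.$$

The lower bound hides a few independences in an almost complete graph, as is common in lower bounds for causal discovery; see [5] for recent bounds on that problem.

Knowing the graph removes the need for tests, but a computational obstacle remains.

**Theorem 5.** *For every $\varepsilon\in(0,1)$, given the graph of a time-faithful model, it is NP-hard to approximate $k$ within a factor $2^{\log^{1-\varepsilon}d}$. This holds even if $T$ has a single child and this child is the only effective target.*

Without hidden nodes, a single child of time gives $k=1$. Both lower bounds are therefore caused by confounding.

## 7 Conclusion

Hidden variables can conceal where a drift originates, and they can force an operator to control features whose mechanisms never changed. Under positivity and time-faithfulness, they conceal neither the minimal sets that undo the drift nor the way to control them. Repeated feature selection finds both.

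Our results concern exact reversal, acyclic systems, and exact tests, and we report no experiments. Finite-sample guarantees would need quantitative assumptions on the dependence between data and time. Another open direction is approximate reversal, where ignoring weak confounding could lead to much smaller repairs.

## A Proofs

We repeatedly use the following observation. If $\tau$ is causal, the features in $\mathrm{an}(\tau_{<f}\cup f)$ are exactly $\tau_{<f}\cup f$, and $f$ has no child in this ancestor set. Hence
$$G(f\mid\tau_{<f})\text{ has no edge leaving a feature.}\tag{3}$$

### Proof of Theorem 1

*Step 1: Every reversing set contains some $\Delta(\sigma)$.* Take a reversing controller on $F$. In the controlled network, represent the target time by a new root $T'\sim P_T$ whose children are $F$. Since the controller reverses the drift, $(X,T')$ has the holistic distribution.

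Let $\sigma$ be causal for this new network, and let $r\notin F$. Apply the separation criterion with $T'$ as the time node and $T$ as a hidden node. By (3), no edge leaving a feature survives. All parents of nodes in $F$ are features or $T'$, so the component of $T'$ is contained in $F\cup\{T'\}$. Thus $X_r\perp T'\mid X_{\sigma_{<r}}$, and $\Delta(\sigma)\subseteq F$.

*Step 2: Passing to a causal order.* Let $\sigma=(\sigma_1,\dots,\sigma_d)$ be any order, and put
$$S_j=\{\sigma_1,\dots,\sigma_j\},\qquad A_j=\mathrm{an}(S_j),\qquad G_j=G(\sigma_j\mid S_{j-1}).$$
Let $\tau$ list the features in $A_1$, then those in $A_2\setminus A_1$, and so on, with each block in a topological order of $G$. This order is causal, and it equals $\sigma$ if $\sigma$ is causal. We claim that
$$\text{every }f\in\Delta(\tau)\cap A_j\text{ is connected to }T\text{ in }G_j.\tag{4}$$

Indeed, $\tau_{<f}\cup f\subseteq A_j$, so all nodes of $G(f\mid\tau_{<f})$ lie in $A_j$. By (3), none of its edges is deleted in $G_j$. It is therefore a subgraph of $G_j$, and it connects $f$ to $T$ by (1).

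Applying (4) to $f=\sigma_j$ and using (1) gives $\Delta(\tau)\subseteq\Delta(\sigma)$. This proves part 3.

Now let $\sigma$ be minimal or causal. In both cases $F:=\Delta(\sigma)=\Delta(\tau)$. For $r=\sigma_j\notin F$, let $M_r$ be the component of $r$ in $G_j$. By (1) and (4),
$$M_r\cap(F\cup\{T\})=\emptyset.\tag{5}$$

*Step 3: The plug-in rule is acyclic.* Let $f\to v_1\to\dots\to v_m$ be a path in $G$ with $f\in F$ and all $v_i\notin F$. We show that $f$ precedes every feature among the $v_i$ in $\sigma$.

Otherwise, the $\sigma$-first of these features, say $r=v_i=\sigma_j$, precedes $f$. The nodes $f,v_1,\dots,v_{i-1}$ are then ancestors of $r$ outside $S_{j-1}$. The path from $f$ to $r$ thus lies in $G_j$, contradicting (5).

Any cycle in the rewired graph must meet $F$. Consider consecutive visits $f,f'$ to $F$ on the cycle. The node just before $f'$ lies in $\sigma_{<f'}$. It is either $f$ or, by the preceding argument, a feature after $f$. So the visits to $F$ increase strictly in $\sigma$ all around the cycle, which is impossible.

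*Step 4: The plug-in rule is correct.* We split the density along components, as in [20]. Fix $r=\sigma_j\notin F$. The density of $X_{S_j}$ at time $t$ is
$$\int\prod_{v\in A_j\setminus\{T\}}p_v(x_v\mid x_{\mathrm{pa}(v)})\,dx_{A_j\setminus(S_j\cup\{T\})}.$$
Every edge between $M_r$ and $A_j\setminus M_r$ leaves a node of $S_{j-1}$. Hence a variable outside $S_{j-1}$ occurs only in factors on its own side. Since $r\in M_r$ and $T\notin M_r$, the integral equals $\varphi(x_{S_j})\,\psi(x_{S_{j-1}},t)$ for some $\psi$, where
$$\varphi(x_{S_j})=\int\prod_{v\in M_r}p_v(x_v\mid x_{\mathrm{pa}(v)})\,dx_{M_r\setminus S_j}.$$

The density of $X_{S_j\setminus F}$ under $\mathrm{do}(x_F)$ at time $s$ is obtained by replacing $t$ with $s$ and omitting the factors and integrations of $F$. By (5), this leaves $\varphi$ unchanged. The other factor still does not involve $x_r$. Therefore
$$p(x_r\mid x_{S_{j-1}\setminus F},\mathrm{do}(x_F),T=s)=\frac{\varphi(x_{S_j})}{\int\varphi(x_{S_j})\,dx_r}=\mathcal D_t(x_r\mid x_{S_{j-1}}).$$
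The middle expression is free of time, so it equals $p(x_r\mid x_{\sigma_{<r}})$. The chain rule over $R$ gives (2).

The controller's kernels involve no hidden variables. The density of $X$ in the controlled network is thus
$$p(x_R\mid\mathrm{do}(x_F),T=s)\prod_{f\in F}\mathcal D_t(x_f\mid x_{\sigma_{<f}})=\mathcal D_t(x).$$
This proves part 2.

Finally, by Step 1, every reversing set contains $\Delta(\sigma)$ for some minimal order $\sigma$. These sets are reversing by part 2, and none properly contains another. This proves part 1. $\square$

### Proof of Corollary 1

Minimal orders and their plug-in rules depend only on the holistic distribution, which gives part 1.

If no $S$ makes $X_f$ independent of $T$, then $f$ lies in every $\Delta(\sigma)$, and hence in every reversing set. If some $S$ does, take an order $\sigma$ with $\sigma_{<f}=S$. Then $\Delta(\sigma)$ omits $f$ and contains a reversing set. This gives part 2.

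Without hidden nodes, (1) and (3) show that $\Delta(\tau)$ is the set of children of $T$ for every causal $\tau$. Part 3 follows from Theorem 1. $\square$

### Proof of Theorem 2

Almost all tables are positive and faithful [14]. There are finitely many triples $(F,s,t)$, so we may fix one. Put $R=\mathcal F\setminus F$. We use three relations.

- Write $v\rightsquigarrow w$ if there is a nontrivial directed path from $v$ to $w$ whose inner nodes are hidden.
- For distinct features, write $v\leftrightarrow w$ if some hidden $h$ has $h\rightsquigarrow v$ and $h\rightsquigarrow w$.
- For $r\in R$ and $f\in F$, write $r\Rightarrow f$ if there is a chain $r\leftrightarrow\dots\leftrightarrow f$ in which all features except $f$ lie in $R$.

Let $\Gamma$ be the digraph on $\mathcal F$ with arcs $\rightsquigarrow$ and $\Rightarrow$. Call $F$ *obstructed* if $T\rightsquigarrow r$ for some $r\in R$, or if $\Gamma$ has a directed cycle.

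*Step 1: An unobstructed set contains a reversing set.* Let $\tau$ be a topological order of $\Gamma$. It is causal, so by Theorem 1 it suffices to show $\Delta(\tau)\subseteq F$.

Suppose $r\in\Delta(\tau)\cap R$, and let $S=\tau_{<r}\cup r$. For $w\in S$, put
$$U(w)=\{w\}\cup\{v\in\mathcal H\cup\{T\}:v\rightsquigarrow w\}.$$
By (3), every edge of $G(r\mid\tau_{<r})$ has both ends in some $U(w)$. A path from $T$ to $r$ therefore gives $w_1,\dots,w_m\in S$ with $T\in U(w_1)$, $w_m=r$, and $U(w_i)\cap U(w_{i+1})\ne\emptyset$.

In a shortest such sequence, the $w_i$ are distinct and only $U(w_1)$ contains $T$. Thus $T\rightsquigarrow w_1\leftrightarrow\dots\leftrightarrow w_m$. Since $F$ is unobstructed, $w_1\in F$. If $w_i$ is the last member of $F$ in the sequence, then $r\Rightarrow w_i$. So $r$ precedes $w_i$, contradicting $w_i\in S$.

*Step 2: An identity required by adaptive control.* A *response* is a map $\gamma$ from values of $X_F$ to values of $X_R$ in which $\gamma_r$ depends only on the features that influence $r$. Given an adaptive controller, let $W(x)$ be the probability that it sets $x_F$ when each reading of $r$ returns the constant $x_r$.

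Fix the controller's randomness. Its run against a response $\gamma$ sets $x_F$ if and only if its run against the constants $\gamma(x_F)$ does. To see this, suppose either run sets $x_F$. As long as the runs agree, the values already set agree with $x_F$, so a permitted reading returns $\gamma_r(x_F)$ in both. By induction, the runs coincide. It follows that
$$\sum_{x_F}W(x_F,\gamma(x_F))=1.$$
This is a version of the consistency condition for classical processes in [1].

Represent the mechanisms of the network by functions of independent noise. At time $s$, the network is then a random response, with
$$\Pr[\gamma(x_F)=x_R]=Q_s(x):=p(x_R\mid\mathrm{do}(x_F),T=s).$$
The controlled law is therefore $W(x)Q_s(x)$. If it equals $\mathcal D_t$, every response $\gamma$ satisfies
$$\sum_{x_F}\frac{\mathcal D_t(x_F,\gamma(x_F))}{Q_s(x_F,\gamma(x_F))}=1.\tag{6}$$

The controller no longer occurs in (6), and all numerators and denominators are polynomials in the tables. For obstructed $F$, we will give a response and tables, with zeros allowed, for which all numerators vanish and all denominators are positive. After clearing denominators, (6) is then a nontrivial polynomial equation on the product of probability simplices. It holds only on a null set, which proves the theorem.

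*Step 3: Violating the identity.* Label two states of each feature by $\pm1$. The *sign* of any other state is taken to be $+1$.

Suppose first that $T\rightsquigarrow r$ for some $r\in R$. Using this path, make $X_r=+1$ at time $s$ and $X_r=-1$ at time $t$. Make all other features constantly $+1$. For $\gamma\equiv+1$, each denominator is one and each numerator is zero.

Suppose now that $\Gamma$ has a cycle. Expand its $\Rightarrow$ arcs into chains, and choose the cycle and chains to minimize the total number of $\rightsquigarrow$ and $\leftrightarrow$ steps. We claim that no feature is repeated. A repetition within the unexpanded cycle or within one chain can be cut out. It remains to consider an inner feature $z$ of a chain for $r\Rightarrow f$ that occurs elsewhere.

- If $z$ is a vertex of the unexpanded cycle, follow the cycle from $f$ to $z$, and return to $f$ along the end of the chain.
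- If $z$ is inside another chain, for $r'\Rightarrow f'$, follow the cycle from $f$ to $r'$, that chain to $z$, and the first chain to $f$.

Both constructions give a shorter expanded cycle. This proves the claim, so there are at most $d$ steps.

Since $G$ is acyclic, the cycle has at least one $\Rightarrow$ arc. List these arcs cyclically as $r_i\Rightarrow f_i$, $i\in\mathbb Z_m$. Let $K_i\subseteq R$ consist of the features of the $i$-th chain other than $f_i$. From $f_i$ to $r_{i+1}$, the cycle uses only $\rightsquigarrow$ arcs. Let $g_i$ be the last member of $F$ on this stretch, so that $g_i$ influences $r_{i+1}$. Call the features on the stretch after $f_i$, up to and including $g_i$, *relays*.

Define the mechanisms as follows.

- Each $\leftrightarrow$ step has an independent fair sign, generated at a hidden node witnessing the step.
- Each feature in $K_i\cup f_i$ is the product of the signs of its incident $\leftrightarrow$ steps.
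- Each relay copies the sign of its predecessor on the cycle.
- All other features are constantly $+1$.

A hidden node with $2^d$ states can carry a separate sign for each step. These mechanisms can therefore be realized on $G$, even if the witnessing paths overlap.

Under any $\mathrm{do}(x_F)$, the features in $\bigcup_iK_i$ are independent fair signs. Indeed, the signs $u_1,\dots,u_l$ of a chain are mapped bijectively to $u_1,u_1u_2,\dots,u_{l-1}u_l$. Each relay in $R$ equals the sign of the last member of $F$ before it.

Let $\gamma$ give the relays in $R$ exactly these values. Let $\gamma_{r_{i+1}}$ be the sign of $x_{g_i}$, negated for exactly one $i$, and let all other coordinates be $+1$. This is a response, and every denominator in (6) equals $2^{-\sum_i|K_i|}$.

If $x_R=\gamma(x_F)$ and $\mathcal D_t(x)>0$, then
$$x_{g_i}=x_{f_i}=\prod_{r\in K_i}x_r=x_{r_i}\in\{\pm1\}\quad\text{for all }i.$$
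Going once around the cycle gives $x_{r_1}=-x_{r_1}$, which is impossible. Hence all numerators vanish. $\square$

### Proof of Theorem 3

By positivity, conditional independence has the intersection property [16]. Together with weak union, it gives, for $U\subseteq S$,
$$X_U\perp T\mid X_{S\setminus U}\quad\Longleftrightarrow\quad U\cap\mathrm{rel}(S)=\emptyset.\tag{7}$$
We also have
$$\mathrm{rel}(S)\subseteq S'\subseteq S\quad\Longrightarrow\quad\mathrm{rel}(S')=\mathrm{rel}(S).\tag{8}$$
Indeed, $X_{S\setminus S'}\perp T\mid X_{S'}$ by (7). For $f\in S'$, contraction and decomposition then make $X_f\perp T\mid X_{S'\setminus f}$ equivalent to $X_{(S\setminus S')\cup f}\perp T\mid X_{S'\setminus f}$. By (7), this means $f\notin\mathrm{rel}(S)$.

Given an elimination sequence, let $\sigma$ list the features in the reverse order of their disappearance from
$$\mathcal F\supseteq B_0\supset B_0\setminus f_1\supseteq B_1\supset\dots\supseteq B_m=\emptyset,$$
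breaking ties arbitrarily. By (7), weak union, and decomposition, each feature other than the $f_i$ is independent of $T$ given its predecessors. So
$$\Delta(\sigma)\subseteq\{f_1,\dots,f_m\},\qquad\sigma_{<f_i}=B_{i-1}\setminus f_i.\tag{9}$$
In particular, the set of every elimination sequence contains a minimal reversing set.

Conversely, by Theorem 1, a minimal reversing set equals $\Delta(\tau)$ for a causal $\tau$. List its elements as $f_1,\dots,f_m$, from last to first in $\tau$. Put $P_0=\mathcal F$ and $P_i=\tau_{<f_i}$.

No feature of $P_{i-1}$ after $f_i$ has a drifting conditional. Contraction, (7), and (8) give
$$f_i\in\mathrm{rel}(P_i\cup f_i)=\mathrm{rel}(P_{i-1}).$$
For $v\in P_i$, the graph $G(v\mid P_i\setminus v)$ is a subgraph of $G(v\mid P_{i-1}\setminus v)$, because $\mathrm{an}(P_i)$ contains no feature outside $P_i$. Hence, by (1),
$$\mathrm{rel}(P_i)\subseteq\mathrm{rel}(P_{i-1})\setminus f_i\subseteq P_i.$$
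Induction using (8) now gives $B_i=\mathrm{rel}(P_i)$. No conditional in $P_m$ drifts, so $B_m=\emptyset$. Thus $f_1,\dots,f_m$ is an elimination sequence.

The two families consequently have the same minimal members. For a sequence giving a minimal member, equality holds in the inclusion in (9), and $\sigma$ is a minimal order. The stated controller is its plug-in rule. $\square$

### Proof of Theorem 4

*Upper bound.* Use $2d$ tests to compute $\mathrm{rel}(\mathcal F)$ and $N=\{f:X_f\not\perp T\}$. By time-faithfulness, $N$ consists of the observed descendants of $T$. The Markov property and (7) give
$$\mathrm{rel}(S)=\emptyset\iff X_S\perp T\iff S\cap N=\emptyset.$$
If $N=\emptyset$, then $k=0$ and we stop.

Otherwise, consider the search tree of Algorithm 1, with $\mathrm{rel}(\mathcal F)$ at depth zero. Each nonempty set $B$ in the tree satisfies $\mathrm{rel}(B)=B$ by (8), so it meets $N$. One more elimination can finish the sequence exactly if $|B\cap N|=1$. By Theorem 3, the first such set occurs at depth $k-1$. Once it is found, (9) supplies the required order.

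Check the root first. Suppose that depth $j-1$ has been computed and contains no such set. There are at most $d^j$ candidates $S=B\setminus f$ for depth $j$. Screen each of them as follows.

Split $S\cap N$ into two parts by fair coin flips. Using (7), test whether each part meets $\mathrm{rel}(S)$, and reject the candidate if both do. Repeat for at most $\lceil\log_2d\rceil$ rounds. If the candidate survives, compute $\mathrm{rel}(S)$ with at most $d$ tests, and stop if it has exactly one element in $N$. If no candidate succeeds, compute all of depth $j$ and continue.

A successful candidate is never rejected. Every other candidate has at least two relevant features in $N$, so each round rejects it with probability at least $1/2$. Its expected cost is at most $4+d\cdot d^{-1}=5$ tests. Screening reaches depth $k-1$, whereas full computation below the root reaches only depth $k-2$. The expected total is at most
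$$O(d)+\sum_{j=1}^{k-1}5d^j+\sum_{j=1}^{k-2}d^{j+1}=O(d+d^{k-1}).$$

*Lower bound.* Partition $\mathcal F$ into $\{c\}$, a set $Y$ of size $k$, and a set $Z$ of size $d-k-1$. For $A\subseteq Z$ with $|A|=k-1$, define $G_A$ by the following edges:

- $T\to c$, and $c\to y$ for all $y\in Y$;
- a complete acyclic graph within each of $Y$, $A$, and $Z\setminus A$;
- $z\to v$ for all $z\in Z\setminus A$ and $v\in\{c\}\cup Y\cup A$;
- $c\leftrightarrow a$ and $a\leftrightarrow y$ for all $a\in A$ and $y\in Y$.

Define $G_*$ by the same rules with $A=\emptyset$, adding $c\leftrightarrow y$ for every $y\in Y$. Equip all these graphs with positive faithful tables [14].

In each graph, any two features are adjacent or share a hidden parent. An independence can therefore hold only if one side is $\{T\}$. Separation of a set from $T$ means separation of each of its members, so it suffices to consider single features. For a conditioning set $S$, criterion (1) gives the following.

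- The feature $c$ is never separated from $T$.
- In all the graphs, $z\in Z$ is separated from $T$ exactly if $S\cap(Y\cup c)=\emptyset$.
- In $G_*$, no $y\in Y$ is ever separated from $T$.
- In $G_A$, a feature $y\in Y$ is separated from $T$ exactly if $c\in S$ and $S\cap Z=Z\setminus A$.

For the last item, omitting $c$ leaves the path $T\to c\to y$. Omitting $z\in Z\setminus A$ leaves $T\to c\leftarrow z\to y$. Including $a\in A$ gives $T\to c\leftrightarrow a\leftrightarrow y$. If none of these occurs, the component of $T$ consists of $T$, $c$, and the hidden parents of $c$.

In $G_A$, every $\Delta(\sigma)$ contains $c$. If it omits some $y\in Y$, then $c$ precedes $y$ and $y$ precedes all of $A$, so $A\subseteq\Delta(\sigma)$. The block order $Z\setminus A,\ c,\ Y,\ A$ gives $\Delta=A\cup c$. Since $|Y|>|A|$, the unique smallest reversing set is $A\cup c$, of size $k$.

Let $m=\binom{d-k-1}{k-1}$; we may assume $m\ge3$. Each test distinguishes $G_*$ from at most one $G_A$. Fix the algorithm's randomness and follow its first $q$ tests on $G_*$. For all but at most $q$ sets $A$, it receives the same answers on $G_A$. If it stops by then, its output is correct for at most one of these sets. Thus it solves at most $q+1$ of the $m$ instances within $q$ tests.

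Take $q=\lfloor m/3\rfloor-1$. By averaging, some $G_A$ is solved within $q$ tests with probability at most $1/3$. On this instance, the algorithm uses at least $\lfloor m/3\rfloor$ tests with probability at least $1/3$. $\square$

### Proof of Theorem 5

For a monotone Boolean formula with $N$ leaves and $n\le N$ variables, let $\mathrm{opt}\in\{1,\dots,n\}$ be the least number of true variables in a satisfying assignment. For every $\delta\in(0,1)$, approximating $\mathrm{opt}$ within $2^{\log^{1-\delta}N}$ is NP-hard [4].

Represent the formula by a series-parallel network with terminals $u,u'$. A leaf is an edge, a disjunction is a series composition, and a conjunction is a parallel composition. By induction, deleting the leaves of a set $Y$ of variables disconnects the terminals exactly if $Y$ is satisfying.

Put $M=N+2$ and construct $G$ as follows.

- Each vertex of the network is a hidden root. Each leaf is a feature whose parents are its two endpoints.
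- A feature $c$ has parents $T$ and $u$.
- A set $B$ contains $Mn$ features, each with parents $c$ and $u'$.
- For each variable $y$, a set $Z_y$ contains $M$ features. Their parents are $u$ and all leaves labelled $y$.

There are $d=O(N^2)$ features. By Theorem 1, $k$ is the least value of $|\Delta(\tau)|$ over causal orders $\tau$.

Given a causal $\tau$, let $Y$ be the set of variables that have a leaf after $c$. For $y\in Y$, every $z\in Z_y$ comes after $c$, and the path $T\to c\leftarrow u\to z$ puts it in $\Delta(\tau)$. If $Y$ is satisfying, this gives $|\Delta(\tau)|\ge M\,\mathrm{opt}$. Otherwise, the leaves of the remaining variables all precede $c$ and connect $u$ to $u'$. Since $B$ follows $c$, we get $B\subseteq\Delta(\tau)$, and again $|\Delta(\tau)|\ge Mn\ge M\,\mathrm{opt}$.

Conversely, let $Y$ be an optimal satisfying set. List the leaves of variables outside $Y$, then their sets $Z_y$, then $c$, then $B$, then the remaining leaves, and finally the remaining sets $Z_y$. This order $\tau$ is causal. No feature before $c$ lies in $\Delta(\tau)$. By (3), neither does any feature of $B$, because the leaves preceding it do not connect $u$ to $u'$. Hence
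$$M\,\mathrm{opt}\le k\le1+N+M\,\mathrm{opt}\le2M\,\mathrm{opt}.$$

A factor-$\alpha$ approximation of $k$ thus gives a factor-$2\alpha$ approximation of $\mathrm{opt}$. Since $d=O(N^2)$, taking $\delta=\varepsilon/2$ proves the hardness claim.

Finally, the leaves and the members of the sets $Z_y$ are not descendants of $T$, and each feature of $B$ is separated from $T$ in the order just constructed. So $c$ is the only effective target. $\square$
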